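# From Atoms to Staircases: The Price of Training a Diffusion Model on Few Noise Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

How much accuracy does a diffusion model lose if it is trained on only $k$ noise levels? Ambrogioni et al. (2026) showed that, for a denoiser with $p$ trainable parameters, some asymptotically optimal schedule uses at most $p(p+1)+1$ levels. Classical experimental design suggests that $O(p)$ levels should already be nearly optimal. We show that this is false and determine the worst-case trade-off. It is governed by the condition number $\kappa$ of the gradient noise relative to the curvature. Our first result covers $p\ll k\ll p^2$: the relative excess error of the best $k$-level schedule is of order $\kappa p/k$, with sharp constant $1/4$ as $\kappa\to\infty$. Our second result covers quadratic budgets. When $2k/p^2$ lies strictly between the consecutive Turán densities $(q-1)/q$ and $q/(q+1)$, the excess is of order $\kappa^{1/q}/p$. In particular, $(1-o(1))p^2/2$ levels are needed to guarantee any finite approximation factor. The lower bounds hold for linear read-outs trained on a mixture of two Dirac masses, and also for exact posterior means of parametric Dirac mixtures.

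## 1 Introduction

A training schedule is the distribution from which a diffusion model draws its noise levels. Ambrogioni et al. (2026) expressed the asymptotic ELBO error of averaged SGD as an explicit function of this distribution. They then used Carathéodory's theorem to find a minimizer with at most $p(p+1)+1$ atoms. In their experiments almost all of the optimized mass falls on five atoms or fewer, so one may hope for a much smaller bound once a little suboptimality is allowed.

Optimal design supports this hope. There, exact optimality can require quadratically many design points, but $O(p/\varepsilon)$ points come within a factor $1+\varepsilon$ of the optimum. In this paper we find how far the atomic theorem can be improved in the same way.

The answer differs from the classical one because the scheduling objective is a sandwich covariance. Off-diagonal curvature carries gradient noise from noisy parameter directions into clean ones. A good schedule can cancel these entries, but doing so takes about one atom per entry.

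### 1.1 Contributions

Let $\mathcal E(p,k,\kappa)$ be the worst-case relative excess error of the best $k$-atom schedule, with locations and masses both optimized. Section 3 gives the formal definition. We prove matching upper and lower bounds in two regimes.

**Subquadratic budgets: an inverse law.** For $p\ll k\ll p^2$ and every $\kappa\ge1$, the excess is of order $\kappa p/k$ (Theorem 5.1). If also $\kappa\to\infty$, then
$$\mathcal E(p,k,\kappa)=(1+o(1))\,\frac{\kappa p}{4k}.$$
For fixed $\varepsilon$ and $1\ll\kappa\ll p$, a factor $1+\varepsilon$ therefore takes $(1+o(1))\kappa p/(4\varepsilon)$ noise levels in the worst case.

**Quadratic budgets: a staircase.** Once $k$ is a constant fraction of $p^2$, the exponent of $\kappa$ falls in jumps (Theorem 6.1):

| $k/p^2$ | $(0,\frac14)$ | $(\frac14,\frac13)$ | $(\frac13,\frac38)$ | $\big(\frac{q-1}{2q},\frac{q}{2q+2}\big)$ |
|---|---|---|---|---|
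| order of $\mathcal E$ | $\kappa/p$ | $\kappa^{1/2}/p$ | $\kappa^{1/3}/p$ | $\kappa^{1/q}/p$ |

Every entry is unbounded in $\kappa$. Hence the count $p(p+1)+1$ cannot be lowered by more than a factor $2+o(1)$, even if an arbitrarily large multiplicative loss is accepted.

## 2 Related Work

Training schedules have been designed from the ELBO (Kingma et al., 2021), by empirical search (Karras et al., 2022), and from entropy rates (Raya et al., 2026). Our objective comes from Ambrogioni et al. (2026), who bound the support of an exact optimizer and do not study smaller supports. When gradient noise is proportional to curvature ($\kappa=1$), the objective reduces to weighted A-optimality, for which quadratic support bounds are classical (Pukelsheim, 1993). For rank-one information matrices, Allen-Zhu et al. (2017) reach a factor $1+\varepsilon$ with $O(p/\varepsilon^2)$ points. Nikolov et al. (2018) obtain the factor $k/(k-p+1)$, with a matching gap for designs made of $k$ equally weighted observations; see also Lau et al. (2024). Wiens and Li (2014) study designs for heteroscedastic regression. For the sandwich objective, the best earlier tool we know is spectral sparsification (Batson et al., 2012; de Carli Silva et al., 2016). Applied directly, it gives $O(\kappa p/\varepsilon^2)$ atoms for $\varepsilon\le1$. We know of no earlier lower bound that grows with $\kappa$. Our sampling lemma adapts the randomized barrier method of Lee and Sun (2015), which Chen and Price (2019) used for regression, with the potential of Allen-Zhu et al. (2015). Our rounding lemma uses dimension counting in the manner of Beck and Fiala (1981). Related ways to combine rounding with linear or spectral constraints appear in Bansal (2019) and Reis and Rothvoss (2020).

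## 3 Diffusion training with a budget of noise levels

Let $x_t=x_0+\sigma(t)z$ with $z$ standard Gaussian. We work on a window $[t_0,T]$ with $\sigma(t_0)>0$, so that the ELBO weight $\dot{\mathrm{SNR}}=\dot\sigma/\sigma^3$ is integrable. The denoiser $s_\theta$ is well specified, meaning that $s_{\theta^\star}(x_t,t)=\mathbb E[x_0\mid x_t]$. Write $J_t$ for its Jacobian at $\theta^\star\in\mathbb R^p$ and $\Sigma_t=\operatorname{Var}(x_0\mid x_t)$. The curvature and noise operators are
$$A_t=\mathbb E[J_t^\top J_t],\qquad B_t=\mathbb E[J_t^\top\Sigma_tJ_t].$$
For a schedule $\mu$, put $H[\mu]=\int A_t\,d\mu$ and $\Gamma[\mu]=\int B_t\,d\mu$. From the limit theorem of Polyak and Juditsky (1992), Ambrogioni et al. derive the objective
$$\mathcal J(\mu)=\operatorname{Tr}\big(\bar A\,H[\mu]^{-1}\Gamma[\mu]H[\mu]^{-1}\big),\qquad \bar A=\int_{t_0}^T\dot{\mathrm{SNR}}(t)A_t\,dt. \tag{1}$$
We keep their hypotheses that $A_t,B_t$ are continuous and $A_t\succ0$. Under these hypotheses, (1) has a finitely supported minimizer (their Proposition 6.2).

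**Assumption A (Noise condition number).** There is $m_0>0$ such that $m_0A_t\preceq B_t\preceq\kappa m_0A_t$ for all $t$.

Every model with $B_t\succ0$ satisfies this for some $\kappa$. For standard Gaussian data, $\kappa=\mathrm{MMSE}(T)/\mathrm{MMSE}(t_0)$ whatever the architecture. Rescaling all $B_t$ does not change ratios of objectives, so we set $m_0=1$.

Let $\mathcal J_*$ be the minimum of (1), and let $\mathcal J_k$ be its minimum over schedules with at most $k$ atoms. Define
$$\mathcal E(p,k,\kappa)=\sup\ \frac{\mathcal J_k}{\mathcal J_*}-1,$$
where the supremum is over models with $p$ parameters that satisfy Assumption A.

**Finite designs.** Our lower bounds are built from *finite designs*. These consist of finitely many $p\times p$ matrices $0\preceq A_e\preceq B_e\preceq\kappa A_e$ and a matrix $W\succeq0$. A probability vector $\mu$ is *admissible* if $H=\sum\mu_eA_e$ is nonsingular. Its *cost* is $\operatorname{Tr}(WH^{-1}\Gamma H^{-1})$, where $\Gamma=\sum\mu_eB_e$. The next result, proved in Appendix B, turns finite designs into diffusion models.

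**Proposition 3.1 (Realization).** *Suppose that some admissible vector has cost $J_0>0$, and that every admissible vector with at most $k$ nonzero entries has cost at least $J_1$. Then*
$$\mathcal E(p,k,\kappa)\ge J_1/J_0-1 .$$
*On any window, the same bound holds for the supremum over either of the following classes:*

1. *linear read-outs of bounded continuous features, with data uniform on $\{-1,1\}\subset\mathbb R$;*
2. *exact posterior means of Dirac mixtures with log-linear weights, whose noise condition number is at most any fixed $\kappa'>\kappa$.*

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean or Frobenius inner product and norm, and $\|\cdot\|_{\rm op}$ is the operator norm.

## 4 Second-order scaling of the excess error

Fix a finitely supported minimizer $\mu$. The objective is invariant under linear changes of parameters, so we may assume $H[\mu]=I$. Write $\Gamma=\Gamma[\mu]$, so that $I\preceq\Gamma\preceq\kappa I$. The matrices
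$$C_t=A_t\oplus\Gamma^{-1/2}B_t\Gamma^{-1/2}\oplus1$$
have size $2p+1$ and $\mu$-mean $I$. Call a nonnegative measure $\nu$ on the support of $\mu$ *$\delta$-close* if $\|\int C_t\,d\nu-I\|_{\rm op}\le\delta$. Its total mass is denoted $|\nu|$.

**Lemma 4.1.** *Let $0<\delta\le1/2$, and let $\Lambda\succ0$ satisfy $\Lambda\preceq\Gamma\preceq\rho\Lambda$. There are Euclidean vectors $g_t$ such that*
$$\frac{\mathcal J(\nu/|\nu|)}{\mathcal J_*}-1\le\Big\|\int g_t\,d(\nu-\mu)\Big\|^2$$
*whenever $\nu$ is $\delta$-close and $H[\nu]$ commutes with $\Lambda$. They satisfy*
$$\int\|g_t\|\,d\mu\le\sqrt p\,\big(\sqrt\rho+5\sqrt{\delta\rho}+2/\sqrt\delta\big). \tag{2}$$
*For $\Lambda=I$ and $\rho=\kappa$, the first term in the parentheses can be replaced by $\sqrt\kappa/2+1$.*

*Proof.* **Step 1 – Cancellation of the linear term.** Put $\omega=(\bar A/\mathcal J_*)^{1/2}$, so that $\langle\omega,\Gamma\omega\rangle=1$. Write
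$$H[\nu]=I+E,\qquad\Gamma[\nu]=\Gamma+F,\qquad|\nu|=1+\zeta,\qquad Z=(I+E)^{-1}E\omega.$$
Then $H[\nu]^{-1}\omega=\omega-Z$ and $Z=E\omega-EZ$. Expanding $\langle\omega-Z,(\Gamma+F)(\omega-Z)\rangle$ gives the exact identity
$$\mathcal J(\nu/|\nu|)/\mathcal J_*=(1+\zeta)(1+\mathcal L+\mathcal R),$$
where
$$\mathcal L=\langle\omega,F\omega\rangle-2\langle E\omega,\Gamma\omega\rangle,\qquad \mathcal R=2\langle Z,(E\Gamma-F)\omega\rangle+\langle Z,\Gamma[\nu]Z\rangle .$$
The left side is minimized at $\nu=\mu$, which is interior to the orthant of measures on its support. Its linear part $\zeta+\mathcal L$ therefore vanishes identically. The excess is thus $-\zeta^2+(1+\zeta)\mathcal R$.

**Step 2 – Removing $\Lambda$.** Replace $\omega$ by $\Lambda^{1/2}\omega$ and each $B_t$ by $\Lambda^{-1/2}B_t\Lambda^{-1/2}$. Since $E$ commutes with $\Lambda$, this multiplies $Z$ on the left by $\Lambda^{1/2}$ and $(E\Gamma-F)\omega$ by $\Lambda^{-1/2}$. It leaves $\mathcal R$ unchanged. We now have $I\preceq\Gamma\preceq\rho I$ and still $\langle\omega,\Gamma\omega\rangle=1$. In particular, $\|\omega\|\le1$ and $\|\Gamma\omega\|^2\le\rho$.

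**Step 3 – The remainder.** Set
$$x=\|\Gamma^{1/2}E\omega\|,\qquad y=\sqrt\rho\,\|E\omega\|\ge x,\qquad z=\|(E\Gamma-F)\omega\|/\sqrt\rho.$$
Closeness gives $\|Z\|\le2\|E\omega\|$, $\|\Gamma^{1/2}Z\|\le x+2\delta y$ and $\Gamma[\nu]\preceq(1+\delta)\Gamma$. Hence
$$(1+\zeta)\mathcal R\le6yz+(x+4\delta y)^2\le x^2+25\delta y^2+z^2/\delta .$$
The last expression equals $\|\int g_t\,d(\nu-\mu)\|^2$ for
$$g_t=\Big(\Gamma^{1/2}A_t\omega,\ \ 5\sqrt{\delta\rho}\,A_t\omega,\ \ (\delta\rho)^{-1/2}(A_t\Gamma-B_t)\omega\Big).$$

**Step 4 – The size of $g_t$.** If $M_t\succeq0$ has mean $M$, then factoring $M_t=M_t^{1/2}M_t^{1/2}$ and applying Cauchy–Schwarz gives
$$\int\|XM_tY\|\,d\mu\le\sqrt{\operatorname{Tr}(XMX^\top)\operatorname{Tr}(Y^\top MY)} . \tag{3}$$
By (3), the mean of $\|A_t\omega\|$ is at most $\sqrt p$. The means of $\|\Gamma^{1/2}A_t\omega\|$, $\|A_t\Gamma\omega\|$ and $\|B_t\omega\|$ are each at most $\sqrt{\rho p}$. This proves (2).

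For $\Lambda=I$, split $A_t$ into the positive semidefinite parts $A_t-B_t/\kappa$ and $B_t/\kappa$. Then (3) gives
$$\int\|\Gamma^{1/2}A_t\omega\|\,d\mu\le\sqrt{\operatorname{Tr}(\Gamma-\Gamma^2/\kappa)}+\kappa^{-1}\sqrt{\operatorname{Tr}\Gamma^2}\le\sqrt{\kappa p/4}+\sqrt p.\qquad\square$$

## 5 Optimal sparse scheduling in the subquadratic regime

**Theorem 5.1 (Inverse law).** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $\kappa\ge1$ and $C_\varepsilon p\le k\le p^2/C_\varepsilon$,*
$$\Big(\frac14-\varepsilon\Big)(\kappa+1)\frac pk\ \le\ \mathcal E(p,k,\kappa)\ \le\ \Big[\Big(\frac14+\varepsilon\Big)\kappa+C_\varepsilon\Big]\frac pk .$$
*The upper bound holds for all $k\ge C_\varepsilon p$.*

### 5.1 The upper bound

We need a spectral sparsifier that also approximates one vector almost as well as independent importance sampling does. Appendix A proves the following.

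**Lemma 5.2 (Sampling).** *Let $\mu$ be a finitely supported probability measure. Let $C_t\succ0$ be $n\times n$ matrices with mean $I$, and let $g_t$ be vectors with $G=\int\|g_t\|d\mu>0$. If $0<\delta\le1/2$ and $k\ge243n/\delta^5$, then some nonnegative $\nu$ on at most $k$ atoms of $\mu$ satisfies*
$$\Big\|\int C_t\,d\nu-I\Big\|_{\rm op}\le\delta,\qquad\Big\|\int g_t\,d(\nu-\mu)\Big\|^2\le\frac{G^2}{(1-\delta)^2k}.$$

Apply it with $n=2p+1$ and the vectors of Lemma 4.1 for $\Lambda=I$. This gives
$$\mathcal E\le\frac{p}{(1-\delta)^2k}\Big[\big(\tfrac12+5\sqrt\delta\big)\sqrt\kappa+1+2/\sqrt\delta\Big]^2 .$$
The upper bound follows from $(a+b)^2\le(1+\delta)a^2+(1+1/\delta)b^2$, with $\delta$ small in terms of $\varepsilon$.

### 5.2 Noise leakage in a two-way layout

The extremal example is a table with clean row effects $\alpha_i$ and noisy column effects $\beta_j$. The latter range over $\{\beta\in\mathbb R^n:\sum_j\beta_j=0\}$. A nonnegative table $w$ defines the quadratic forms
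$$H=\sum_{i,j}w_{ij}\big[(\alpha_i+\beta_j)^2+\beta_j^2\big],\qquad\Gamma=\sum_{i,j}w_{ij}\big[(\alpha_i+\beta_j)^2+\kappa\beta_j^2\big].$$
They are linear in $w$ and satisfy $H\preceq\Gamma\preceq\kappa H$.

Let $d_i$ be the row sums, $|w|$ the total mass, and $c_j=\sum_iw_{ij}/|w|$. Let $\Delta$ be the total variation distance from $c$ to the uniform distribution. Write $V_i$ for the diagonal entry of $H^{-1}\Gamma H^{-1}$ at $\alpha_i$.

**Lemma 5.3.** *If all rows of $w$ are constant and positive, then $H\succ0$ and $V_i=1/d_i$. For any table with $H\succ0$, and any nonempty $S\subseteq[n]$ of density $a=|S|/n$,*
$$V_i\ge\frac1{d_i}+\frac{\kappa+1}{4|w|}\cdot\frac{\big(\sum_{j\in S}w_{ij}/d_i-a\big)^2}{\min\{1,\,a+\Delta\}}. \tag{4}$$
*In particular, a row proportional to $c$ has*
$$V_i\ge\frac1{d_i}+\frac{\kappa+1}{4|w|}\Delta^2. \tag{5}$$

*Proof.* Write $H=\begin{pmatrix}D&X^\top\\X&H_\beta\end{pmatrix}$, where $D=\operatorname{diag}(d_i)$ and $H_\beta$ is the form $2|w|\sum c_j\beta_j^2$. Then $\Gamma=H+\frac{\kappa-1}2(0\oplus H_\beta)$. Constant rows give $X=0$, which proves the first claim.

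In general, put $\xi=XD^{-1}e_i$ and $Q=H_\beta-XD^{-1}X^\top\preceq H_\beta$. Block inversion gives
$$V_i=\frac1{d_i}+\xi^\top Q^{-1}\xi+\frac{\kappa-1}2\,\xi^\top Q^{-1}H_\beta Q^{-1}\xi\ \ge\ \frac1{d_i}+\frac{\kappa+1}2\,\xi^\top H_\beta^{-1}\xi,$$
since $Q^{-1}H_\beta Q^{-1}\succeq Q^{-1}\succeq H_\beta^{-1}$. This proves (4) for $S=[n]$.

Otherwise, use $\xi^\top H_\beta^{-1}\xi\ge\langle\xi,b\rangle^2/(b^\top H_\beta b)$ with $b=\mathbf 1_S-a\mathbf 1$. We have $\langle\xi,b\rangle=\sum_{j\in S}w_{ij}/d_i-a$. The numbers $b_j^2$ lie in $[0,1]$ and have uniform mean $a(1-a)$, so $\sum c_jb_j^2\le\min\{1,a+\Delta\}$. This proves (4). Taking $S=\{j:c_j\ge1/n\}$ gives (5). $\square$

### 5.3 The lower bound

Fix $0<\eta\le1/10$ and suppose $\eta^{-5}p\le k\le\eta^2p^2$. Set
$$r=\lceil k/(\eta p)\rceil,\qquad n=p-r,\qquad a=k/(rn).$$
Then $n\ge(1-2\eta)p$ and $\eta/2\le a\le2\eta$.

The design has one point for each cell of $[r]\times[n]$. A probability vector $\mu$ with column marginal $c$ defines a table with rows $0,1,\dots,r$ by
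$$w_{ij}=\mu_{ij}\quad(i\ge1),\qquad w_{0j}=\eta c_j .$$
There are $(r+1)+(n-1)=p$ parameters. Choose the diagonal matrix $W$ so that the cost is $\eta^2V_0+r^{-2}\sum_{i\ge1}V_i$. Row $0$ penalizes schedules that concentrate on a few columns. By Lemma 5.3, the uniform vector has cost $1+\eta$.

Now let $\mu$ be admissible with at most $k$ nonzero entries. Let $a_i$ be the density of the support of row $i\ge1$, so that $\sum a_i\le ra$. Apply (4) to these supports and (5) to row $0$. Since $r^{-2}\sum_{i\ge1}1/d_i\ge1$, the cost is at least
$$1+\eta+\frac{\kappa+1}{4(1+\eta)}\Big[\eta^2\Delta^2+\frac1{r^2}\sum_{i=1}^r\frac{(1-a_i)^2}{a_i+\Delta}\Big].$$
By Cauchy–Schwarz, the second term in the bracket is at least
$$\frac{(1-a)^2}{r(a+\Delta)}\ge\frac nk\Big(1-2a-\frac\Delta a\Big).$$
Minimizing the resulting quadratic in $\Delta$, the whole bracket is at least
$$\frac nk\Big(1-2a-\frac{n}{4ka^2\eta^2}\Big)\ge(1-2\eta)(1-5\eta)\frac pk .$$
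Proposition 3.1 now gives $\mathcal E\ge(1-9\eta)(\kappa+1)p/(4k)$. This completes the proof of Theorem 5.1. $\square$

## 6 From the inverse law to a staircase: the role of noise scales

With quadratically many atoms, whole blocks of the curvature can be matched exactly. Sort the parameter directions into $q$ noise scales and match every entry between different scales. The remaining errors are then amplified by only $\kappa^{1/q}$. The number of entries to be matched is the number of edges of a complete $q$-partite graph, which is why Turán densities appear. The next theorem shows that this strategy has the optimal order.

**Theorem 6.1 (Staircase).** *For every integer $q\ge1$ and every $\varepsilon>0$ there are $c,C,p_0>0$ such that, for all $p\ge p_0$ and $\kappa\ge1$,*
$$k\ge\Big(\frac{q-1}q+\varepsilon\Big)\frac{p^2}2\quad\Longrightarrow\quad\mathcal E(p,k,\kappa)\le C\,\frac{\kappa^{1/q}}p,$$
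$$k\le\Big(\frac q{q+1}-\varepsilon\Big)\frac{p^2}2\quad\Longrightarrow\quad\mathcal E(p,k,\kappa)\ge c\,\frac{\kappa^{1/q}}p.$$

### 6.1 Matching the curvature across scales

Here we need a sparsifier that preserves prescribed integrals exactly. The following lemma is also proved in Appendix A.

**Lemma 6.2 (Rounding).** *Let $\mu,C_t,g_t,G,n$ be as in Lemma 5.2, and fix $M$ real functions of $t$. For every $\lambda>1$ and integer $s\ge1$, some nonnegative $\nu$ on the support of $\mu$ preserves their $M$ integrals and satisfies*
$$\Big\|\int C_t\,d\nu-I\Big\|_{\rm op}\le\frac12,\qquad\Big\|\int g_t\,d(\nu-\mu)\Big\|^2\le\frac{4\lambda G^2}s,$$
$$|\operatorname{supp}\nu|\le s+\frac\lambda{\lambda-1}\Big(M+1+\frac{16\lambda n^3}s\Big).$$

Use the normalization of Section 4 and put $\rho=\kappa^{1/q}$. Partition an orthonormal eigenbasis of $\Gamma$ into $q$ groups, possibly empty, so that the eigenvalues in group $j=0,\dots,q-1$ lie in $[\rho^j,\rho^{j+1}]$. Let $\Lambda$ equal $\rho^j$ on group $j$. Then $\Lambda\preceq\Gamma\preceq\rho\Lambda$.

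Require $\nu$ to preserve the integrals of all entries of $A_t$ between different groups. There are $M\le(1-1/q)p^2/2$ such entries. Since $H[\mu]=I$, preserving them makes $H[\nu]$ commute with $\Lambda$.

Take the vectors of Lemma 4.1 with $\delta=1/2$, for which $G\le8\sqrt{\rho p}$. Apply Lemma 6.2 with $s=\lceil\varepsilon p^2/8\rceil$ and $\lambda=1+4/\varepsilon$. The support has size at most $M+\varepsilon p^2/4+O_\varepsilon(p)$, which is at most $k$ for large $p$. The excess is at most $256\lambda\rho p/s=O_\varepsilon(\rho/p)$. This proves the first implication.

### 6.2 A multipartite lower bound

**Step 1 – The design.** Put $L=\lceil8/\varepsilon\rceil$. Let $m$ be the largest multiple of $q+1$ with $(L+1)m\le p$, and set $v=Lm$. Split $v$ vertices into $q+1$ equal parts, and write $\pi(i)\in\{0,\dots,q\}$ for the part of vertex $i$.

The design points are the $N=\frac q{q+1}\frac{v^2}2$ edges joining different parts. For large $p$, the hypothesis on $k$ gives
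$$N-k\ge\varepsilon v^2/4. \tag{6}$$
Let $\mathsf C$ be the adjacency matrix of this graph. The graph is regular, so $\|\mathsf C\|_{\rm op}=2N/v$.

The *main block* has $v$ parameters. For an edge $e=\{i,j\}$, define
$$D_e=\tfrac12I+\tfrac v4(e_ie_i^\top+e_je_j^\top),\qquad A_e=D_e+\tfrac v8\big(e_ie_j^\top+e_je_i^\top-\mathsf C/N\big).$$
Then $\frac12D_e\preceq A_e\preceq\frac32D_e$ and $\operatorname{Tr}A_e=v$, and the uniform average of the $A_e$ is $I$.

If $\kappa>9$, put $\rho=(\kappa/9)^{1/q}$ and $b=3$. Otherwise put $\rho=b=1$. In both cases $\rho\ge\kappa^{1/q}/9$. With $\Lambda=\operatorname{diag}(\rho^{\pi(i)})$, set
$$B_e=b\,\Lambda^{1/2}A_e\Lambda^{1/2},\qquad W=\Lambda^{-1}/(bv).$$
Because $D_e$ is diagonal, its comparison with $A_e$ gives $A_e\preceq B_e\preceq\kappa A_e$.

The *auxiliary block* has $m$ parameters and controls the vertex degrees. Divide the vertices into $m$ buckets of size $L$. A probability vector $\mu$ on edges gives vertex masses $d_i=\frac12\sum_j\mu_{ij}$, and hence bucket masses $c_1,\dots,c_m$. This block is the layout of Section 5.2 with the single row $c$, and its cost is $V_1$. By (5), that cost is at least $1+\kappa\Delta^2/4$.

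Take the direct sum of the two blocks. On any remaining coordinates put $A_e=B_e=I$ and $W=0$. The uniform vector has cost $1$ in each block, so its total cost is $2$.

**Step 2 – An identity for the main block.** For any $\mu$, let $H=\sum\mu_eA_e$ on the main block and $K=H^{-1}$. Write $\Lambda^{1/2}K\Lambda^{-1/2}=K+Z$. Since $\operatorname{Tr}Z=0$ and $\operatorname{Tr}H=v$, the cost of this block is
$$\frac{\langle K+Z,H(K+Z)\rangle}v=1+\frac{\langle K-I,H(K-I)\rangle+\langle Z,HZ\rangle}v.$$
Let $\chi=\sum_{\{i,j\}}K_{ij}^2$, summed over the $N$ edges. Then $\|K-I\|^2\ge2\chi$ and $\|Z\|^2\ge(\sqrt\rho-1)^2\chi$. Since $H\succeq I/4$, the cost of the main block is at least
$$1+\frac{\rho\chi}{8v}. \tag{7}$$

**Step 3 – Discarding heavy vertices.** Let $\mu$ be admissible with at most $k$ nonzero entries. If $\Delta^2\ge1/m$, the total cost is at least $2+\kappa/(4p)$, which suffices. Otherwise
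$$\sum_id_i^2\le\sum_jc_j^2\le\frac1m+4\Delta^2\le\frac{5L}v.$$
The absolute row sums $h_i=\sum_j|H_{ij}|$ are at most $1+vd_i$, so $\sum h_i^2\le8Lv$.

Put $u_j=\sum_i|H_{ji}|h_i$, and note that $\sum u_j=\sum h_i^2$. By Markov's inequality, the set $U=\{j:u_j\le64L/\varepsilon\}$ omits at most $\varepsilon v/8$ vertices. Let $P_U$ be its coordinate projector. Bounding the norm of a symmetric matrix by its largest absolute row sum gives
$$\|HP_U\|_{\rm op}^2=\|P_UH^2P_U\|_{\rm op}\le64L/\varepsilon. \tag{8}$$

**Step 4 – Missing edges force leakage.** By (6), at least $\varepsilon v^2/8$ edges inside $U$ have $\mu_{ij}=0$. On each of them $|H_{ij}|=v/(8N)\ge1/(4v)$.

Let $\Theta=\operatorname{diag}(\pi(i))$. We have the identity
$$H\Theta-\Theta H=H(\Theta K-K\Theta)H.$$
Multiply it by $P_U$ on both sides and use (8):
$$\frac\varepsilon{64}\le\|P_U(H\Theta-\Theta H)P_U\|^2\le\Big(\frac{64L}\varepsilon\Big)^2\,2q^2\chi .$$
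So $\chi$ is bounded below by a positive constant depending only on $q$ and $\varepsilon$. By (7), the total cost exceeds $2$ by a constant multiple of $\kappa^{1/q}/p$. Proposition 3.1 completes the proof of Theorem 6.1. $\square$

### 6.3 Consequence for the Carathéodory bound

**Corollary 6.3.** *Fix $\varepsilon>0$ and let $p$ be sufficiently large in terms of $\varepsilon$. For every $R<\infty$ there is a well-specified $p$-parameter linear read-out, with data uniform on $\{-1,1\}$, for which every schedule with at most $(1-\varepsilon)p^2/2$ atoms has objective greater than $R\,\mathcal J_*$.*

*Proof.* Choose $q$ with $1/(q+1)\le\varepsilon/2$. Apply the lower bound of Theorem 6.1 with $\varepsilon/2$, in the first class of Proposition 3.1, and let $\kappa\to\infty$. $\square$

## 7 Discussion

The number of noise levels needed for nearly optimal training depends on how unevenly gradient noise is spread over the parameters. For bounded $\kappa$, a linear number suffices, as in classical design. As $\kappa$ grows, the worst-case requirement first rises in proportion to $\kappa p$. It then passes through the Turán thresholds on its way to $p^2/2$. The very sparse schedules observed by Ambrogioni et al. must therefore rely on properties of their models beyond well-specification and frozen features.

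**Limitations.** These are worst-case results for the asymptotic objective (1), and we make no empirical claim about trained networks. The two-point examples use features that are sharply localized in time. The parametric examples need no engineered time dependence, but their data dimension is very large. Our bounds do not determine $\mathcal E$ for $p\le k<Cp$, within $o(p^2)$ of a Turán threshold, or when $k/p^2\to1/2$.

**Open problems.** It remains to find the leading constant of the inverse law at fixed $\kappa$, and the shape of the transitions between steps. Our upper bounds also cover exact feature–noise decoupling, where each $B_t$ is a scalar multiple of $A_t$, but we do not know whether they are tight there. We also do not know whether the staircase persists when a loss weight is optimized together with the schedule.

## References

- Z. Allen-Zhu, Y. Li, A. Singh, Y. Wang. Near-optimal discrete optimization for experimental design: a regret minimization approach. arXiv:1711.05174, 2017.
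- Z. Allen-Zhu, Z. Liao, L. Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. STOC, 2015.
- L. Ambrogioni, G. Franzese, A. Foresti, G. Raya, B. Nguyen, G. Batzolis, Y. Takida, N. Murata, C.-H. Lai, Y. Mitsufuji. From atoms to entropy: optimal noise allocation for diffusion training in the convex regime. arXiv:2607.20540, 2026.
- N. Bansal. On a generalization of iterated and randomized rounding. STOC, 2019.
- J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput., 2012.
- J. Beck, T. Fiala. "Integer-making" theorems. Discrete Appl. Math., 1981.
- X. Chen, E. Price. Active regression via linear-sample sparsification. COLT, 2019.
- M. de Carli Silva, N. Harvey, C. Sato. Sparse sums of positive semidefinite matrices. ACM Trans. Algorithms, 2016.
- T. Karras, M. Aittala, T. Aila, S. Laine. Elucidating the design space of diffusion-based generative models. NeurIPS, 2022.
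- D. Kingma, T. Salimans, B. Poole, J. Ho. Variational diffusion models. NeurIPS, 2021.
- L. C. Lau, R. Wang, H. Zhou. Experimental design using interlacing polynomials. arXiv:2410.11390, 2024.
- Y. T. Lee, H. Sun. Constructing linear-sized spectral sparsification in almost-linear time. FOCS, 2015.
- A. Nikolov, M. Singh, U. Tantipongpipat. Proportional volume sampling and approximation algorithms for A-optimal design. arXiv:1802.08318, 2018.
- B. Polyak, A. Juditsky. Acceleration of stochastic approximation by averaging. SIAM J. Control Optim., 1992.
- F. Pukelsheim. *Optimal Design of Experiments*. Wiley, 1993.
- G. Raya et al. Noise scheduling as information-guided allocation in diffusion training. arXiv:2602.18647, 2026.
- V. Reis, T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. SODA, 2020.
- D. Wiens, P. Li. V-optimal designs for heteroscedastic regression. J. Statist. Plann. Inference, 2014.

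## A Sampling and Rounding Bounds

### A.1 Proof of Lemma 5.2

Put $b=\sqrt{3k/\delta}$ and $\beta=\sqrt{3n/(\delta k)}\le\delta^2/9$. For symmetric $S$, define
$$\Phi(S)=\min_{u>\lambda_{\max}(S)}\big\{u+b^2\operatorname{Tr}(uI-S)^{-1}\big\}.$$
Then $\Phi(S)\ge\lambda_{\max}(S)$, $\Phi(S+cI)=\Phi(S)+c$, and $\Phi(0)=2b\sqrt n=2\beta k$. At the minimizing $u$, the resolvent $R(S)=(uI-S)^{-1}$ satisfies $b^2\operatorname{Tr}R^2=1$. Hence $\operatorname{Tr}R\le\sqrt n/b$.

Start from $S=0$ and $\nu=0$, and repeat the following step $k$ times. Put $R_\pm=R(\pm S)$ and
$$\ell_t=(1-\delta)\frac{\|g_t\|}G+\frac\delta3\left(\frac{\operatorname{Tr}(R_+C_t)}{\operatorname{Tr}R_+}+\frac{\operatorname{Tr}(R_-C_t)}{\operatorname{Tr}R_-}+\frac{\operatorname{Tr}C_t}n\right).$$
This is a positive probability density with respect to $\mu$. Draw $t$ from it and set $X=C_t/\ell_t$. Add $X-I$ to $S$, and add mass $1/(k\ell_t)$ to $\nu$ at $t$. Conditionally on the past, $\mathbb EX=I$. At the end, $S/k=\int C_t\,d\nu-I$.

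The matrices $Y_\pm=R_\pm^{1/2}XR_\pm^{1/2}\succeq0$ have trace at most $3\sqrt n/(\delta b)=\beta\le1/2$. Therefore $(I\mp Y_\pm)^{-1}\preceq I\pm Y_\pm+2\beta Y_\pm$. Keeping the old value of $u$ in the definition of $\Phi$ gives
$$\Phi(\pm S\pm X)\le\Phi(\pm S)+(\pm1+2\beta)\,b^2\operatorname{Tr}(R_\pm^2X).$$
The factor $b^2\operatorname{Tr}(R_\pm^2X)$ has conditional mean $1$. After the shift by $\mp I$, each of $\Phi(S)$ and $\Phi(-S)$ thus grows by at most $2\beta$ per step in expectation. Their final expectations are at most $4\beta k$.

The variable $\operatorname{Tr}X/n$ has conditional mean $1$ and lies in $[0,3/\delta]$. So the final $S$ satisfies $\mathbb E(\operatorname{Tr}S/n)^2\le3k/\delta\le(\beta k)^2$. Since
$$\|S\|_{\rm op}\le\lambda_{\max}(S)-\lambda_{\min}(S)+|\operatorname{Tr}S|/n,$$
we get $\mathbb E\|S/k\|_{\rm op}\le9\beta\le\delta^2$. The spectral conclusion therefore holds with probability at least $1-\delta$.

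Finally, $\int g_t\,d(\nu-\mu)$ is the average of $k$ martingale differences. Each has conditional second moment at most $\int\|g_t\|^2/\ell_t\,d\mu\le G^2/(1-\delta)$. Conditionally on the spectral event, the expected squared norm of the average is at most $G^2/((1-\delta)^2k)$. Some outcome satisfies both conclusions. $\square$

### A.2 Proof of Lemma 6.2

Put
$$\ell_t=\frac12\Big(\frac{\|g_t\|}G+\frac{\operatorname{Tr}C_t}n\Big),\qquad v_t=\frac1{2\ell_t}\Big(\frac{g_t}G,\frac{C_t}n\Big),$$
so that $\|v_t\|\le1$. Use the coordinates $x_t=\ell_t\nu_t$. The point $x^0$ that represents $\mu$ has $\sum x^0_t=1$. After splitting atoms into copies, we may assume $x_t^0\le1/s$.

Consider the compact set of vectors $x$ such that:

- $0\le x_t\le1/s$ and $\sum x_t=1$;
- the $M$ prescribed integrals are preserved;
- the matrix $D=\int C_t\,d\nu-I$ has $\|D\|_{\rm op}\le1/2$.

This set contains $x^0$. On it, let $x$ minimize
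$$\Psi(x)=\Big\|\sum_t(x_t-x_t^0)v_t\Big\|^2+\lambda\sum_tx_t(1/s-x_t).$$
Both terms are nonnegative, and $\Psi(x)\le\Psi(x^0)\le\lambda/s$. This gives the stated bound for $g_t$. It also gives $\|D\|^2\le4\lambda n^2/s$, so at most $16\lambda n^2/s$ eigenvalues of $D$ have modulus $1/2$.

Let $f$ be the number of coordinates strictly between $0$ and $1/s$. Consider perturbations $h$ of these coordinates that preserve the sum and the $M$ integrals, and for which $\sum h_tC_t/\ell_t$ annihilates the eigenvectors of $D$ with eigenvalue $\pm1/2$. They form a subspace $\mathcal U$ of dimension at least $f-M'$, where $M'=M+1+16\lambda n^3/s$.

For small $h\in\mathcal U$, both $x+h$ and $x-h$ are feasible. Indeed, the extreme eigenspaces are unchanged, and $D$ has norm below $1/2$ on their orthogonal complement. Minimality then forces $\|\sum h_tv_t\|^2\ge\lambda\|h\|^2$ on $\mathcal U$. Summing over an orthonormal basis of $\mathcal U$ gives
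$$\lambda(f-M')\le\sum_{t:\,0<x_t<1/s}\|v_t\|^2\le f.$$
Thus $f\le\lambda M'/(\lambda-1)$. At most $s$ other coordinates are nonzero. $\square$

## B Realization by Diffusion Models

This appendix proves Proposition 3.1.

### B.1 From a finite design to a continuous curve

Adding a small multiple of $I$ to $W$ preserves the lower bound $J_1$ and changes $J_0$ arbitrarily little. We may therefore assume $W\succ0$.

For $\tau>0$, choose continuous functions $\psi_e:[t_0,T]\to[0,1]$ with disjoint supports, maximum $1$, and $\int\dot{\mathrm{SNR}}\,\psi_e\,dt\le\tau^2$. Put
$$A_t=\tau W+\sum_e\psi_e(t)A_e,\qquad B_t=\tau W+\sum_e\psi_e(t)B_e .$$
Then $0\prec A_t\preceq B_t\preceq\kappa A_t$. Divide the objective by $\tau\int\dot{\mathrm{SNR}}\,dt$. This replaces $\bar A$ by a matrix $W_\tau$ that tends to $W$ as $\tau\to0$.

Placing the vector of cost $J_0$ on the peaks of the $\psi_e$ gives normalized objective $J_0+o(1)$.

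Conversely, a $k$-atom schedule gives weights $x_e=\int\psi_e\,d\mu$ with at most $k$ nonzero entries and total mass at most $1$. Along any sequence $\tau\to0$, pass to a subsequence on which these weights converge. The limit $x$ has the same two properties. If $\sum x_eA_e$ is singular, the normalized objective tends to infinity, because it is at least $\operatorname{Tr}(W_\tau H[\mu]^{-1})$. Otherwise it tends to the cost of $x/|x|$ divided by $|x|$, which is at least $J_1$.

Hence $\liminf\mathcal J_k/\mathcal J_*\ge J_1/J_0$.

It remains to realize each such curve, up to a common scalar factor in $B_t$. Write
$$A_t=P_t+Q_t,\qquad B_t=P_t+\kappa Q_t,$$
with $P_t,Q_t\succeq0$ continuous. Here $Q_t=(B_t-A_t)/(\kappa-1)$ if $\kappa>1$, and $Q_t=0$ if $\kappa=1$.

### B.2 Linear read-outs for two-point data

For $x_0$ uniform on $\{-1,1\}$, put $u=x_t/\sigma^2(t)$. The Bayes denoiser is $\tanh u$, and $\Sigma_t=\operatorname{sech}^2u$.

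Choose $4p$ continuous bump functions of $u$ with disjoint compact supports. Place half of them where $\operatorname{sech}^2u>1/2$ and half where $\operatorname{sech}^2u<1/(2\kappa)$. Normalize each in $L^2$ of the law of $x_t$, and pair each bump of the first kind with one of the second kind.

A unit-norm combination $\varphi$ of one pair can have any prescribed value of $\mathbb E[\Sigma_t\varphi^2]$ in $[1/(2\kappa),1/2]$, with coefficients continuous in $t$. Form a vector $\varphi_t$ of $p$ such functions with value $1/(2\kappa)$. From the remaining pairs, form a vector $\tilde\varphi_t$ with value $1/2$. The model
$$s_\theta(x_t,t)=\tanh u+\big(\varphi_t^\top P_t^{1/2}+\tilde\varphi_t^\top Q_t^{1/2}\big)\theta$$
is well specified at $\theta^\star=0$. Since the supports are disjoint, its curvature is $A_t$ and its noise operator is $B_t/(2\kappa)$.

### B.3 Exact posterior means of Dirac mixtures

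Parametrize the window by $\gamma=\sigma^{-2}$. Consider first the uniform distribution on $\{-L,L\}^n$, tilted by
$$\exp\Big(\langle\theta,v\rangle\prod_i\operatorname{sign}x_{0,i}\Big),\qquad v\in\mathbb R^p,$$
and let $s_\theta$ be its posterior mean.

At $\theta^\star=0$ the posterior is a product measure, and its sign means $m_i=\tanh(L\gamma x_{t,i})$ are independent. The Jacobian is the posterior covariance of $x_0$ with the sufficient statistic. Its $i$th row is $L(1-m_i^2)\prod_{j\ne i}m_j\,v^\top$, and $\Sigma_t=L^2\operatorname{diag}(1-m_i^2)$. With $e_j=\mathbb E(1-m_1^2)^j$, the two operators are
$$nL^2e_2(1-e_1)^{n-1}vv^\top,\qquad nL^4e_3(1-e_1)^{n-1}vv^\top. \tag{9}$$
For $s=L^2\gamma$, the law of $L\gamma x_{t,1}$ gives
$$e_j=\frac{e^{-s/2}}{\sqrt{2\pi s}}\int_{\mathbb R}e^{-u^2/(2s)}\operatorname{sech}^{2j-1}u\,du .$$
As $L\to\infty$, uniformly on the window, $e_2/e_1\to1/2$, $e_3/e_2\to3/4$, and $2L^{-2}\log(1/e_1)\to\gamma$.

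Extend $P$ to a continuous, compactly supported, positive semidefinite function of $\gamma\in\mathbb R$. For each $n\ge1$, write
$$\frac2{nL^2}\,P\Big(\frac{2\log n}{L^2}\Big)$$
as a sum of matrices $vv^\top$, and take an independent cube of dimension $n$ for each nonzero term. Only finitely many cubes occur. Their product is a finite Dirac mixture with log-linear weights, and the operators (9) add over the cubes. The total curvature is
$$\frac{2e_2}{e_1}\,\mathbb E\,P\Big(\frac{2\log\mathcal N}{L^2}\Big),$$
where $\mathcal N$ is geometric with success probability $e_1$.

Since $e_1\mathcal N$ converges in law to an exponential variable, $2L^{-2}\log\mathcal N\to\gamma$ in probability, uniformly on the window. The curvature therefore converges uniformly to $P$. By (9), the noise operator is $(3/4+o(1))L^2$ times the curvature.

Repeat the construction for $Q$ with $\sqrt\kappa L$ in place of $L$, and take the product of the two families. After dividing the noise operator by $3L^2/4$, the operator curve converges uniformly to $(A_t,B_t)$, and its noise condition number is at most $\kappa+o(1)$. Since $A_t\succ0$, the objectives converge uniformly over schedules. The ratios $\mathcal J_k/\mathcal J_*$ therefore converge as well. $\square$
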